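# Batch Overlaps Determine the Noise Needed for Shuffled Private Training, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract—** A training pipeline gains privacy by keeping its batches secret. We characterize this gain for Gaussian noise, up to universal constant factors. Draw on the order of $\log(1/\delta)/\varepsilon$ independent copies of the protected user's participation pattern and add their pairwise inner products. One quantile of this sum and the upper tail of a single inner product determine the least noise that gives $(\varepsilon,\delta)$-differential privacy. Rare patterns are discarded first: probability $4\delta$ in the lower bound and $\delta e^{-\varepsilon}/4$ in the upper bound. The result requires $\delta\le\min\{\varepsilon,1\}^3/8$ and an entrywise nonnegative strategy matrix. It covers fresh and reused permutations, Poisson sampling, random allocation, users with many items, heterogeneous data and adaptive queries. We derive three consequences for $\varepsilon\le1$. The item-level noise needed by shuffled DP-SGD has a closed form up to constants. Item-level Poisson accounting is valid for fresh reshuffling under every nonnegative strategy matrix, after constant-factor changes in the noise and in $\delta$. Mechanisms that share the same secret batches compose, with their amplified sensitivities adding in squares and their deltas adding, up to constants.

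## I. INTRODUCTION

With public batches, one number calibrates a Gaussian mechanism: the norm of a user's total contribution. Secret batches make that contribution a random vector $h$. The basic testing problem becomes

$$P=\mathbb E\,\mathcal N(h,\sigma^2I),\qquad Q=\mathcal N(0,\sigma^2I).\tag{1}$$

The sampler, the number of epochs, the noise correlation and the user's item count all enter through the law of $h$. We ask which property of this law takes the place of the norm.

The moments accountant suggests an answer. For independent copies $h_1,h_2,\dots$ of $h$,

$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^t=\mathbb E\,e^{U_t/\sigma^2},\qquad U_t=\sum_{1\le i<j\le t}\langle h_i,h_j\rangle.\tag{2}$$

We call $U_t$ the *overlap* of $t$ patterns. For DP-SGD it counts how often the user lands in the same batch in two of $t$ independent runs. Exponential moments of $U_t$ can be dominated by rare outcomes, however, and they can overstate the necessary noise by an unbounded factor (Section VII-A).

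A recent certified accountant for shuffled training [1] meets a similar loss. In its main example, a moment evaluation gives $\varepsilon\le9.21$. Treating small candidate counts explicitly gives $7.97$, while the attack gives $6.423$. This raises a general question. Does a moment calculation become tight once its rare outcomes are treated separately?

We show that it does, up to universal constants. Put $L=\varepsilon+\log(1/\delta)$ and $\alpha=\lceil 8L/\varepsilon\rceil$. After discarding rare patterns, find the least $v$ such that

$$\Pr(U_\alpha>vL)\le e^{-8L},\qquad \Pr(U_2>vx)\le e^{-x}\ \text{ for all }x\ge L.\tag{3}$$

Suppose the strategy matrix is nonnegative and $\delta\le\min\{\varepsilon,1\}^3/8$. If the discarded probability is at most $\delta e^{-\varepsilon}/4$, then variance $88v$ protects shuffled training against every adaptive analyst. Conversely, privacy at noise $\sigma$ forces (3) with $v=O(\sigma^2)$ after probability at most $4\delta$ is discarded.

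Condition (3) involves no Gaussian variable, likelihood ratio or analyst. Calibration up to constants is thus a question about collisions of the sampler. For item-level shuffled DP-SGD with $T$ batches per epoch, $E$ fresh reshuffles and $\varepsilon\le1$, it gives the least noise multiplier $\sigma_*$ as

$$\sigma_*^2\asymp\frac1{\log\!\big(1+\varepsilon^2T/(EL)\big)}+\frac{L}{\log^2(e+\varepsilon T)}.\tag{4}$$

The implied constants are uniform in $T$, $E$, $\varepsilon$ and all admissible $\delta$. They are large, so the results do not improve the numerical brackets of [1].

Section III gives the model and the theorem. Section IV reduces training to (1). Section V proves that small overlaps suffice, and Section VI proves that they are necessary. Section VII derives the three consequences.

## II. RELATED WORK AND CONTRIBUTION

Chua et al. [2], [3] showed that shuffled batches can leak much more than Poisson batches at equal noise. Ertan and van Dijk [4] identify a noise floor of order $1/\sqrt{\log T}$ for one shuffled epoch. The accountant of [1] uses the clone method [5] to give adaptive upper bounds for independent noise and fresh permutations. It leaves tightness, reused permutations and replacement adjacency open.

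Choquette-Choo et al. [6] analyze amplification for correlated noise, including a shuffled binary tree with nonadaptive queries. We use their dimension-reduction lemma. For random allocation, [7] identifies (1) as the dominating pair and evaluates it by Monte Carlo sampling, and Feldman and Shenfeld [8] treat independent noise. Schuchardt and Kalinin [9] compute (2) and give a second accountant based on conditional composition. The moments accountant itself is due to Abadi et al. [10]. To our knowledge, no earlier bound stated only in terms of the sampler's overlaps has a matching converse for all samplers and nonnegative strategy matrices.

Discarding rare signals before taking a second moment is standard in detection problems [11]. Cutting a second moment at an overlap quantile also appears in the Franz–Parisi criterion [12], where it is used to study computational thresholds. Shamov [13] studies pairs of the form (1) as randomized Gaussian shifts and derives integrability of the overlap kernel from absolute continuity. Our analytic tools are Gaussian hypercontractivity [14], its reverse form [15], and Ehrhard's inequality [16], which we apply to a convex function as in [17]. The intermediate run in Lemma 2 is a variant of the swapping and random-replacement arguments of [18], [19].

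The contribution is the two-sided characterization. Its upper half cuts moments of all orders at one overlap level. Its lower half shows that privacy itself supplies the discarded set and both inequalities in (3). Section IV contains supporting reductions, for which we claim no priority.

## III. MODEL AND MAIN GUARANTEE

Fix items $x_1,\dots,x_n$, of which $g$ belong to the protected user. A data-independent sampler draws batches $B_1,\dots,B_m$. At step $t$ the analyst chooses a query $\psi_t$ from all earlier releases. The query takes values in the unit ball of $\mathbb R^d$ and satisfies $\psi_t(\bot)=0$.

A public strategy matrix $C$ has $m$ columns and nonnegative entries. Its row $i$ releases

$$Y_i=\sum_t C_{it}\sum_{j\in B_t}\psi_t(x_j)+\sigma Z_i,\qquad Z_i\sim\mathcal N(0,I_d)\ \text{independent},$$

at a fixed time after the last step that the row involves. DP-SGD is $C=I$. Tree aggregation and nonnegative lower-triangular factorizations are other cases. Batch identities stay secret, and the neighboring input replaces the user's items by $\bot$.

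We allow two kinds of sampler.

- A *permutation sampler* draws any number of independent uniform permutations of the items. Each batch is a fixed set of positions in one of them. Examples are fresh reshuffling, shuffling once and independent fixed-size batches.
- Under an *independent sampler*, the participation of the user's items is independent of the participation of all other items. Examples are Poisson sampling and random allocation.

Write $H_\varepsilon(P,Q)=\sup_S\{P(S)-e^\varepsilon Q(S)\}$. The mechanism is $(\varepsilon,\delta)$-private if both ordered divergences of the transcript laws are at most $\delta$, for every dimension, dataset and measurable analyst. Let $\sigma_*$ be the infimum of the noise multipliers with this property.

Let $N_t$ count the user's items in $B_t$. The *pattern* is $h=CN$, and $\pi$ is its law. This law has finite support, and all inner products between patterns are nonnegative.

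Throughout, logarithms are natural and

$$\varepsilon>0,\quad 0<\delta\le\tfrac18\min\{\varepsilon,1\}^3,\quad L=\varepsilon+\log\tfrac1\delta,\quad \alpha=\Big\lceil\frac{8L}\varepsilon\Big\rceil.\tag{5}$$

We will use the consequences $e^L\ge8e^\varepsilon$, $\varepsilon\alpha\le9L$ and $2/\varepsilon\le e^{L/3}$.

For a set $A$ of patterns, form the overlaps $U_t$ from independent copies of $h\mathbf 1\{h\in A\}$. Let $v(A)$ be the least $v\ge0$ satisfying (3), and define

$$V(\beta)=\min\{v(A):\pi(A^c)\le\beta\}.$$

**Theorem 1 (Overlaps determine the noise).** *Assume (5) and $C\ge0$ entrywise. For every permutation sampler,*

$$10^{-8}\,V(4\delta)\le\sigma_*^2\le 88\,V(\delta e^{-\varepsilon}/4).$$

*These bounds also hold when neighbors may replace the user's items by arbitrary items, including $\bot$. For every independent sampler,*

$$10^{-8}\,V(4\delta)\le\sigma_*^2\le 22\,V(\delta/2).$$

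*The lower bounds need only a fixed scalar query.*

For deterministic $h$ we have $U_\alpha=\binom\alpha2\|h\|^2$. The theorem then returns the usual Gaussian calibration $\sigma_*^2\asymp\|h\|^2L/\varepsilon^2$.

## IV. FROM TRAINING TO ONE HIDDEN PATTERN

Fixed batch sizes make the participations of different items dependent. A comparison with an intermediate run removes this dependence at a constant cost. Let $\delta_\sigma(\varepsilon)$ be the larger of the two ordered divergences of (1).

### A. A run containing both versions of the user

We use the following form of [6, Lemma 4.5]. Let $J$ be a hidden variable with finitely many values. Under one hypothesis the released rows are $c_{J,i}+\sigma Z_i$, and under the other they are $\sigma Z_i$. The vectors $c_{j,i}$ may depend on the earlier rows. Suppose $\|c_{j,i}\|\le\bar c_j(i)$ always, for fixed numbers $\bar c_j(i)$. Then both ordered divergences, at every threshold, are at most those of $\mathbb E\,\mathcal N(\bar c_J,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$.

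**Lemma 2 (Reduction to the pattern).** *For either kind of sampler, $(\varepsilon,\delta)$-privacy at noise $\sigma$ implies $\delta_\sigma(\varepsilon)\le\delta$. Conversely, at noise $\sigma$ an independent sampler is $(\varepsilon,\delta_\sigma(\varepsilon))$-private. A permutation sampler is*

$$\big(\varepsilon,\ (1+e^{\varepsilon/2})\,\delta_{\sigma/2}(\varepsilon/2)\big)\text{-private},$$

*including under replacement.*

*Proof.* For an independent sampler, give the user's items value $1$ and all others value $0$. The transcript pair is (1). For a permutation sampler, give every real item value $1$. The batch sizes are fixed, so zeroing the user subtracts $h$ from a deterministic mean. Translation and reflection give (1) in the opposite order. This proves the first claim.

For the converse under an independent sampler, condition on the participation of the other items and subtract their contributions row by row. This map is invertible because each subtracted vector is a function of earlier rows. The remaining mean of row $i$ has norm at most $h_i$. The cited lemma and joint convexity of $H_\varepsilon$ give the claim.

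For a permutation sampler, let $D,D'$ be the neighbors and $\mathcal T,\mathcal T'$ their transcript laws. Form $n+g$ labeled items from the common items and both versions of the user's items. Define $\mathcal M$ by replacing each permutation with the first $n$ entries of an independent uniform permutation of these $n+g$ items.

We can generate each such list from a uniform permutation of $D'$. Send the $g$ user items of $D$ to distinct uniform positions in $\{1,\dots,n+g\}$, and let those that land among the first $n$ overwrite the occupants. Given these positions, the other entries form a uniform list of distinct items of $D'$, as required.

For comparison only, assign the items that landed beyond $n$ to distinct uniform positions that were not overwritten. The completed placement is a uniform injection into $\{1,\dots,n\}$. Its batch counts $\bar N$ have the law of $N$ and dominate the numbers of overwrites.

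Condition on the permutations of $D'$ and subtract the means that they determine. An overwrite changes a batch sum by a vector of norm at most $2$, so the remaining mean of row $i$ has norm at most $2(C\bar N)_i$. Both divergences between $\mathcal M$ and $\mathcal T'$ at $\varepsilon/2$ are therefore at most $\eta=\delta_{\sigma/2}(\varepsilon/2)$.

The definition of $\mathcal M$ is symmetric in $D$ and $D'$, so the same bound holds for $\mathcal T$. Hence

$$\mathcal T(S)\le e^{\varepsilon/2}\mathcal M(S)+\eta\le e^\varepsilon\mathcal T'(S)+(1+e^{\varepsilon/2})\eta,$$

and likewise in the other order. ∎

### B. One order is enough

**Lemma 3 (Forward divergence dominates).** *For the pair (1) and every $\varepsilon\ge0$, $H_\varepsilon(Q,P)\le H_\varepsilon(P,Q)$.*

*Proof.* Let $W=dP/dQ$. Ehrhard's inequality [16] states that $\Phi^{-1}(Q(\cdot))$ is concave under Minkowski combinations of convex sets. Since $\log W$ is convex, $t\mapsto\Phi^{-1}(Q(\log W\le t))$ is concave. Its generalized inverse $\varphi$ is convex and nondecreasing, and under $Q$ the variable $\log W$ has the law of $\varphi(Z)$ for a standard normal $Z$. Both divergences depend only on this law. We may therefore take $Q=\mathcal N(0,1)$ and $dP=e^\varphi dQ$.

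Put $k=e^\varepsilon$. If the reverse divergence is positive, a half-line $(-\infty,x_0)$ attains it. Put $a=\Phi(-x_0)$ and $b=P(-\infty,x_0)$, so that its value is $1-a-kb$. If $a\le b$, the set $(x_0,\infty)$ gives the forward value $1-b-ka$, which is no smaller.

Suppose $a>b$, and choose $\mu$ with $b=\Phi(x_0-\mu)$. Then $x_1=\mu-x_0$ exceeds $x_0$. The function $F(x)=P(-\infty,x)-\Phi(x-\mu)$ vanishes at $-\infty$, $x_0$ and $+\infty$. Its derivative has the sign of the convex function $\varphi(x)-\mu x+\mu^2/2$.

If $F(x_1)>0$, that convex function would be nonpositive, then positive, then negative, which is impossible. Thus $P(x_1,\infty)\ge1-a$, while $Q(x_1,\infty)=b$. This set gives a forward value of at least $1-a-kb$. ∎

## V. MOMENTS CUT AT A FIXED OVERLAP

Draw patterns one at a time from the posterior of an observation that has a large likelihood ratio. Their total overlap either stays small or crosses a chosen level. Exchangeability limits how often a crossing can overshoot, so very large overlaps matter only for the first two patterns.

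**Proposition 4 (Truncated moment bound).** *Let $h$ have finite support and nonnegative pairwise inner products. Put $W=dP/dQ$ and $u_t=U_t/\sigma^2$. For $k\ge1$, $z>0$ and any integer $r\ge2$,*

$$\begin{aligned}P(W>k)\le{}&k^{1-r}\,\mathbb E[e^{u_r};\,u_r\le z]\\&+\binom r2\Big(\mathbb E[e^{u_2};\,u_2>z]+\sum_{t=3}^r\binom t2^{-1}\mathbb E[e^{u_t};\,z<u_t\le3z]\Big).\end{aligned}\tag{6}$$

*Proof.* Let $\ell_h(y)$ be the density of $\mathcal N(h,\sigma^2I)$ relative to $Q$. Define a measure $\nu$ of total mass $P(W>k)$ as follows. Take $y$ from $P$ restricted to $\{W>k\}$. Then draw $h_1,\dots,h_r$ independently from the posterior $\pi(h)\ell_h(y)/W(y)$.

The patterns are exchangeable under $\nu$. Since $\mathbb E_Q\prod_{i\le t}\ell_{h_i}=e^{u_t}$, every event $F$ determined by the first $t$ patterns satisfies

$$\nu(F)=\int_F\mathbb E_Q\Big[\mathbf 1\{W>k\}\,W^{1-t}\prod_{i\le t}\ell_{h_i}\Big]d\pi^{\otimes t}\le k^{1-t}\,\mathbb E[e^{u_t};F].\tag{7}$$

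Put $a_t=\nu(u_t>z)$ and $b_t=\nu(z<u_t\le3z)$. Suppose $t\ge3$ and $u_t>3z$. Deleting pattern $j$ lowers $u_t$ by a nonnegative amount, and these $t$ amounts sum to $2u_t$. A deletion that brings the overlap down to $z$ must remove more than $2u_t/3$. At most two indices can do so.

Exchangeability now gives $\frac{t-2}t\,\nu(u_t>3z)\le a_{t-1}$. Equivalently,

$$\binom t2^{-1}a_t\le\binom t2^{-1}b_t+\binom{t-1}2^{-1}a_{t-1}.$$

Sum over $3\le t\le r$, add $\nu(u_r\le z)$ to the resulting bound on $a_r$, and apply (7) to each term. ∎

The next statement has slightly weaker hypotheses than Theorem 1. Section VII uses the extra room.

**Lemma 5 (Small overlaps suffice).** *Assume (5). Let $h^\circ$ be a finitely supported nonnegative random vector with $\Pr(h^\circ\ne h)\le\beta$. Suppose its overlaps satisfy*

$$\Pr(U_\alpha>vL)\le e^{-7L},\qquad\Pr(U_2>vx)\le e^{-x}\quad(x\ge L).\tag{8}$$

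*Then $\delta_\sigma(\varepsilon/2)\le\beta+e^{-L}/4$ for every $\sigma>0$ with $\sigma^2\ge22v$.*

*Proof.* Apply (6) to $h^\circ$ with $r=\alpha$, $k=e^{\varepsilon/2}$ and $z=L/3$. The first term is at most $e^{\varepsilon/2-4L+L/3}\le e^{-3L}$.

For $y\ge z$ we have $\Pr(u_2>y)\le e^{-22y}$, so $\mathbb E[e^{u_2};u_2>z]\le\frac{22}{21}e^{-7L}$. For $t\le\alpha$, the event $u_t>z$ implies $U_\alpha>vL$. Each expectation in the sum is therefore at most $e^{3z-7L}=e^{-6L}$, and the weights sum to at most one. Finally,

$$\binom\alpha2\le\frac{81}{8}L^2e^{2L/3}\le e^{3L}.$$

The right side of (6) is at most $3e^{-3L}\le e^{-L}/4$, and it bounds the forward divergence for $h^\circ$. Returning to $h$ changes the mixture by at most $\beta$ in total variation. Lemma 3 covers the other order. ∎

*Proof of the upper bounds in Theorem 1.* Take $h^\circ=h\mathbf 1\{h\in A\}$ for a minimizing set $A$. For an independent sampler, $\beta=\delta/2$ gives $\delta_\sigma(\varepsilon)\le\delta$ whenever $\sigma^2\ge22V(\beta)$. For a permutation sampler, $\beta=e^{-L}/4$ gives $\delta_{\sigma/2}(\varepsilon/2)\le\delta e^{-\varepsilon}/2$ whenever $\sigma^2\ge88V(\beta)$. Apply Lemma 2 in each case. ∎

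## VI. PRIVACY FORCES SMALL OVERLAPS

We now start from a private mechanism and recover (3). By Lemma 2 and rescaling, assume that $\sigma=1$ and $H_\varepsilon(P,Q)\le\delta$. The arguments in this section do not use nonnegativity.

Let $X,Y$ be jointly Gaussian vectors, each with identity covariance, and with cross-covariance $\theta I$ for some $0<\theta<1$. For nonnegative $f_1,f_2$, hypercontractivity [14] and its reverse [15] state that

$$\|f_1(X)\|_{1-\theta}\|f_2(Y)\|_{1-\theta}\le\mathbb Ef_1(X)f_2(Y)\le\|f_1(X)\|_{1+\theta}\|f_2(Y)\|_{1+\theta}.$$

For functions with values in $[0,1]$ this gives

$$(\mathbb Ef_1\,\mathbb Ef_2)^{1/(1-\theta)}\le\mathbb Ef_1(X)f_2(Y)\le(\mathbb Ef_1\,\mathbb Ef_2)^{1/(1+\theta)}.\tag{9}$$

### A. The discarded patterns

Reveal the observation gradually. Under $Q$, let $(\omega_s)_{0\le s\le1}$ be a standard Brownian motion. Let $P_h$ give it drift $h$, and let $P=\int P_h\,d\pi$. Define the $Q$-martingales

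$$\ell_s(h)=e^{\langle h,\omega_s\rangle-s\|h\|^2/2},\qquad W_s=\int\ell_s(h)\,d\pi(h).$$

The endpoint $\omega_1$ realizes (1), so $\mathbb E_Q(W_1-e^\varepsilon)_+\le\delta$.

Put $k_0=2e^\varepsilon$ and $G=\{\max_{s\le1}W_s<k_0\}$. Doob's inequality for $(W_s-e^\varepsilon)_+$ gives $Q(G^c)\le\delta e^{-\varepsilon}$. By continuity and optional stopping, $P(G^c)=k_0Q(G^c)\le2\delta$. Define

$$A=\{h:P_h(G)\ge1/2\}.\tag{10}$$

Markov's inequality gives $\pi(A^c)\le4\delta$.

### B. Two patterns

If the true pattern overlaps many others, it raises all of their likelihoods at once. Membership in $A$ rules this out.

**Lemma 6 (Pair overlaps).** *For every $h\in A$ and $x\ge0$,*

$$\pi\{h'\in A:\langle h,h'\rangle\ge x\}\le8e^{\varepsilon-x/8}.$$

*Proof.* Call the set $A'$ and its mass $p$. Put $M_s=\int_{A'}\ell_s\,d\pi$ and $f=\min\{M_1/k_0,1\}$. On $G$ we have $M_1<k_0$, so

$$\mathbb E_Qf\ge k_0^{-1}\int_{A'}P_{h'}(G)\,d\pi(h')\ge\frac p{2k_0}.$$

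Adding drift $h$ to a path multiplies $\ell_{1/4}(h')$ by $e^{\langle h,h'\rangle/4}$, which is at least $e^{x/4}$ on $A'$. If the shifted path lies in $G$, the original path therefore lies in $F=\{M_{1/4}\le k_0e^{-x/4}\}$. Since $h\in A$, it follows that $Q(F)\ge1/2$.

The event $F$ depends only on $2\omega_{1/4}$, and $f$ depends only on $\omega_1$. These vectors have correlation $1/2$. The lower bound in (9) and the martingale property give

$$\Big(\frac p{4k_0}\Big)^2\le\mathbb E_Q[\mathbf 1_Ff]\le k_0^{-1}\mathbb E_Q[\mathbf 1_FM_{1/4}]\le e^{-x/4}.\qquad∎$$

In particular, $\iint_{A\times A}e^{\langle h,h'\rangle/9}\,d\pi\,d\pi\le1+64e^\varepsilon$. Thus privacy forces a bounded conditional second moment at three times the noise.

### C. More noise makes failure rare

The first inequality in (3) concerns probabilities far below $\delta$. Once the patterns outside $A$ are removed, a constant increase in the noise reaches that scale. Let

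$$W_s^\circ=\pi(A^c)+\int_A\ell_s\,d\pi$$

be the likelihood process of $h\mathbf 1\{h\in A\}$.

**Lemma 7 (Reducing the failure probability).** *With $\theta=10^{-3}$,*

$$Q\Big(\max_{s\le\theta^2}W^\circ_s\ge e^{5\varepsilon}\Big)\le e^{-54L}.$$

*Proof.* Put $\eta_h=P_h(W_1>e^{2\varepsilon})$. From $\mathbb E_P(1-e^\varepsilon/W_1)_+\le\delta$ and (5),

$$\bar\eta:=\int\eta_h\,d\pi\le\frac{\delta}{1-e^{-\varepsilon}}\le\delta^{2/3}.$$

Let $q=e^{-55L}$, and let $S$ be any event determined by $\omega_{\theta^2}$ with $Q(S)=q$. Under $Q$ and under every $P_h$, the vectors $\omega_{\theta^2}/\theta$ and $\omega_1$ have correlation $\theta$. Split $S$ according to whether $W_1\le e^{2\varepsilon}$. The upper bound in (9) gives

$$\int_AP_h(S)\,d\pi\le e^{2\varepsilon}q+\int_A\big(P_h(S)\,\eta_h\big)^{1/(1+\theta)}d\pi.\tag{11}$$

Put $p_h=P_h(S\cap\{W_1\le k_0\})$. For $h\in A$ we have $P_h(W_1\le k_0)\ge1/2$, so the lower bound in (9) gives $P_h(S)\le2p_h^{1-\theta}$. By $\eta_h\le1$ and Jensen's inequality, the last integral in (11) is at most

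$$2\Big(\int_Ap_h\eta_h\,d\pi\Big)^{(1-\theta)/(1+\theta)}.$$

The inner integral equals $\mathbb E_Q[\mathbf 1_Sf]$, where

$$f=\mathbf 1\{W_1\le k_0\}\int_A\eta_h\,\ell_1(h)\,d\pi(h).$$

This function of $\omega_1$ satisfies $0\le f\le k_0$ and $\mathbb E_Qf\le\bar\eta$. A further use of (9) gives $\mathbb E_Q[\mathbf 1_Sf]\le k_0(q\bar\eta)^{1/(1+\theta)}$.

We have $(1-\theta)/(1+\theta)^2\ge1-3\theta$ and $165\theta\le1/6$. The last integral in (11) is therefore at most

$$2k_0(q\bar\eta)^{1-3\theta}\le4qe^{\varepsilon+L/6}\delta^{1/2}=4qe^{7\varepsilon/6}\delta^{1/3}\le2\varepsilon e^{2\varepsilon}q.$$

The discarded patterns add $\pi(A^c)q\le\varepsilon q/2$. Altogether,

$$\mathbb E_Q[W^\circ_{\theta^2};S]\le(1+5\varepsilon/2)e^{2\varepsilon}q\le e^{9\varepsilon/2}q.$$

Choose $S$ to contain the largest values of $W^\circ_{\theta^2}$. Then $W^\circ_{\theta^2}\le e^{9\varepsilon/2}$ outside $S$, and hence $\mathbb E_Q(W^\circ_{\theta^2}-e^{9\varepsilon/2})_+\le e^{9\varepsilon/2}q$. Doob's inequality bounds the probability in the lemma by

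$$\frac{q}{e^{\varepsilon/2}-1}\le\frac{2q}\varepsilon\le e^{-54L}.\qquad∎$$

### D. Many patterns

Stopping the likelihood process converts its tail probability into a tail bound for the overlap.

**Lemma 8 (Stopped overlap bound).** *For the overlaps of $h\mathbf 1\{h\in A\}$, any integer $t\ge2$, and any $k>1$, $x\ge0$ and $0<s_0\le1$,*

$$\Pr(s_0U_t\ge x)\le k^t\Big(Q\big(\max_{s\le s_0}W_s^\circ\ge k\big)+e^{-x}\Big).$$

*Proof.* Let $\tau$ be the first time that $W^\circ$ reaches $k$, capped at $s_0$. For fixed vectors $h_1,\dots,h_t$, optional stopping gives

$$1=\mathbb E_Q\,\ell_\tau(h_1+\dots+h_t)=\mathbb E_Q\Big[e^{-\tau U_t}\prod_i\ell_\tau(h_i)\Big].$$

Integrate over the tuples with $s_0U_t\ge x$. This bounds their probability by $\mathbb E_Q[e^{-\tau x/s_0}(W_\tau^\circ)^t]$. Now use $W_\tau^\circ\le k$ and separate the cases $\tau<s_0$ and $\tau=s_0$. ∎

*Proof of the lower bounds in Theorem 1.* Use the set (10). Lemma 6 gives

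$$\Pr(U_2>16x)\le8e^{\varepsilon-2x}\le e^{-x}\qquad(x\ge L).$$

Apply Lemma 8 with $t=\alpha$, $k=e^{5\varepsilon}$, $s_0=10^{-6}$ and $x=54L$. Lemma 7 and $\varepsilon\alpha\le9L$ give

$$\Pr(U_\alpha\ge54\cdot10^6L)\le2e^{45L-54L}\le e^{-8L}.$$

After undoing the rescaling, $v(A)\le10^8\sigma^2$ and $\pi(A^c)\le4\delta$. This holds at every private noise level $\sigma$. ∎

## VII. COMPARISONS THAT FOLLOW FROM THE OVERLAPS

Overlaps are monotone in the pattern and additive across rows of $C$. These properties make them easier to compare than privacy curves.

### A. Shuffled DP-SGD

**Corollary 9 (Closed form).** *Assume (5), $\varepsilon\le1$, $g=1$ and $C=I$. For $E$ fresh reshuffles into $T$ equal batches, (4) holds with universal constants for all $T,E\ge1$ and every batch size. If one permutation is reused for all $E$ epochs, then $\sigma_*^2$ has the order of $E$ times the one-epoch expression.*

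*Proof.* Permuting the steps within each epoch preserves $\pi$ and the set (10), and it acts transitively on the patterns. Since $\pi(A)\ge1-4\delta>0$, nothing is discarded. Thus $\sigma_*^2\asymp V(0)$, which Appendix A evaluates. Reusing one permutation multiplies every one-epoch overlap by $E$. ∎

Take $E=1$, $\varepsilon=1$ and $\delta=T^{-2}$. Then $\sigma_*^2\asymp1/\log T$. The usual conversion from an integer moment bounds the divergence by

$$t^{-1}(1-1/t)^{t-1}e^{-(t-1)}\,\mathbb Ee^{U_t/\sigma^2}.$$

Reaching $T^{-2}$ requires $t\gtrsim\log T$. The event that all $t$ patterns coincide contributes $T^{1-t}e^{t(t-1)/(2\sigma^2)}$ to the moment, which then forces $\sigma^2\gtrsim1$. The cut in Proposition 4 removes this unbounded loss.

### B. Poisson accounting for reshuffled training

**Corollary 10 (Transfer from Poisson sampling).** *Assume (5) and $g=1$, and let $C\ge0$ have $ET$ columns. Suppose Poisson sampling at rate $1/T$ is $(\varepsilon,\delta)$-private at noise $\sigma$. Then $E$ fresh reshuffles into $T$ equal batches are $(\varepsilon,\,9(1+e^{\varepsilon/2})\delta)$-private at noise $K\sigma$, where $K$ is universal.*

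*Proof.* Section VI gives a set $A$ of Poisson patterns whose complement has mass at most $4\delta$ and which satisfies (3) with $v=10^8\sigma^2$.

Assign each shuffled epoch to one of two halves by a fair coin, and write the shuffled pattern as $h=h^{(1)}+h^{(2)}$. A Poisson epoch contains the item with probability at least $1/2$. It can therefore be thinned to contain one uniform step with probability exactly $1/2$, and no step otherwise. Each half can thus be coupled below a Poisson pattern, coordinatewise. Call that pattern its parent.

Let $h^\circ=h$ if both parents lie in $A$, and $h^\circ=0$ otherwise. Then $\Pr(h^\circ\ne h)\le8\delta$.

Take $t$ independent copies of $h^\circ$, with overlap $U_t^\circ$, and choose a uniform half of each. The overlap of the chosen halves lies in $[0,U_t^\circ]$ and has conditional mean $U_t^\circ/4$. It is at least $U_t^\circ/8$ with conditional probability at least $1/7$. It is also at most the overlap $U_t$ of the chosen parents, with those outside $A$ set to zero. These parents are independent Poisson patterns, so

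$$\Pr(U_t^\circ>8y)\le7\Pr(U_t>y)\qquad(y\ge0).$$

Since $e^L\ge8$, the vector $h^\circ$ satisfies (8) with $16v$. Apply Lemmas 5 and 2. ∎

### C. Mechanisms that share their batches

Ordinary composition theorems assume separate randomness for each mechanism. They do not cover several training runs that use one secret shuffle, or auxiliary statistics computed on the training batches.

**Corollary 11 (Composition with shared batches).** *Assume (5) and fix a sampler of either kind. For $1\le j\le r$, suppose $C_j\ge0$ is $(\varepsilon,\delta)$-private at noise $\sigma_j$. Run all $r$ mechanisms on the same batches, with independent noises of multipliers $s_j$ and with queries that may depend on all earlier releases. There is a universal $c>0$ such that*

$$\sum_j\sigma_j^2/s_j^2\le c$$

*implies that the joint transcript is $(\varepsilon,\,5r(1+e^{\varepsilon/2})\delta)$-private.*

*Proof.* We may assume $r\le1/\delta\le e^L$. Stack the matrices $C_j/s_j$ and use unit noise. The proof of Lemma 2 bounds each row separately, so it allows the mechanisms to use different queries.

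Section VI gives a set $A_j$ for each block, satisfying (3) with $v_j=10^8\sigma_j^2/s_j^2$. Set the stacked pattern to zero if any block leaves its set. This has probability at most $4r\delta$.

The remaining overlap is at most the sum of the overlaps of the separately trimmed blocks. A union bound gives (8) with $v=2\sum_jv_j$. Lemmas 5 and 2 apply once $88v\le1$. ∎

## VIII. LIMITATIONS

The theorem determines the noise only up to constants, and the constant in the converse is very large. It is not a replacement for a numerical accountant. The upper bounds, including (6), are explicit, but we do not claim that overlap quantiles or the best discarded set can be computed efficiently for every matrix.

The two sides of Theorem 1 discard different probabilities. Their ratio is $8$ for independent samplers and $16e^\varepsilon$ for permutation samplers. The bounds can be far apart when exceptionally large patterns have probability in this window.

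The upper bound requires a nonnegative strategy matrix, and the theorem excludes $\delta>\min\{\varepsilon,1\}^3/8$. All statements assume ideal Gaussian noise and secret batches, and they concern the full transcript.

## LLM USAGE CONSIDERATIONS

This paper was written by Claude. Its proofs have not been machine-checked.

## REFERENCES

[1] Manuscript on certified accounting for multi-epoch shuffled training by a null-clone reduction (the starting point for this work; title and authors not available).

[2] L. Chua et al., "How private are DP-SGD implementations?" ICML, 2024.

[3] L. Chua et al., "Scalable DP-SGD: Shuffling vs. Poisson subsampling," NeurIPS, 2024.

[4] M. B. Ertan and M. van Dijk, "Fundamental limitations of favorable privacy-utility guarantees for DP-SGD," arXiv:2601.10237.

[5] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones," FOCS, 2021.

[6] C. A. Choquette-Choo, A. Ganesh, T. Steinke, and A. Thakurta, "Privacy amplification for matrix mechanisms," arXiv:2310.15526.

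[7] C. A. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, and A. Thakurta, "Near exact privacy amplification for matrix mechanisms," arXiv:2410.06266.

[8] V. Feldman and M. Shenfeld, "Privacy amplification by random allocation," NeurIPS, 2025.

[9] J. Schuchardt and N. Kalinin, "Sampling-free privacy accounting for matrix mechanisms under random allocation," arXiv:2601.21636.

[10] M. Abadi et al., "Deep learning with differential privacy," CCS, 2016.

[11] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, "Information-theoretic thresholds for community detection in sparse networks," COLT, 2016.

[12] A. S. Bandeira et al., "The Franz-Parisi criterion and computational trade-offs in high dimensional statistics," NeurIPS, 2022.

[13] A. Shamov, "On Gaussian multiplicative chaos," J. Funct. Anal., 2016.

[14] E. Nelson, "The free Markoff field," J. Funct. Anal., 1973.

[15] C. Borell, "Positivity improving operators and hypercontractivity," Math. Z., 1982.

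[16] A. Ehrhard, "Symétrisation dans l'espace de Gauss," Math. Scand., 1983.

[17] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," Ann. Probab., 2018.

[18] Ú. Erlingsson et al., "Amplification by shuffling: From local to central differential privacy via anonymity," SODA, 2019.

[19] B. Balle et al., "Privacy amplification via random check-ins," NeurIPS, 2020.

[20] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," Ann. Statist., 1983.

## APPENDIX A
## OVERLAPS OF SHUFFLED DP-SGD

In each of $E$ epochs, throw $\alpha$ balls independently into $T$ bins. Then $U_\alpha=\sum\binom{\xi}{2}$, summed over the $ET$ bin loads $\xi$, and $U_2\sim\mathrm{Bin}(E,1/T)$. Assume $\varepsilon\le1$ and put

$$\lambda=\log\Big(1+\frac{\varepsilon^2T}{EL}\Big),\quad w=\log(e+\varepsilon T),\quad\rho=\frac\alpha T,\quad\mu=\frac{\alpha^2E}T.$$

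Then $\lambda\le w$ and $64L/\mu\le e^\lambda-1\le81L/\mu$. We show that $V(0)\asymp v_0:=1/\lambda+L/w^2$.

### A. Upper bound

Since $\mathbb Ee^{\lambda U_2}\le e^{\varepsilon^2/L}\le e^{1/2}$, the second inequality in (3) holds with $v=2/\lambda$.

For the first, take a large universal $\kappa$ and set

$$s=\frac1{\kappa v_0},\qquad x=\kappa^{3/2}v_0L,\qquad J=\lceil\sqrt{2x}\rceil+1.$$

Because $\binom J2>x$, capping every load at $J$ does not change the event $U_\alpha>x$. For large $\kappa$ the definitions give

$$s\le\lambda/6,\qquad s\rho\le9/\kappa,\qquad e^{sJ}\le e^{w/2}\le2\sqrt T,\qquad\rho/J\le9\kappa^{-3/4}/\sqrt T.$$

Put $j_0=\max\{1,400\rho\}$. The convex function $\chi(j)=e\rho\,e^{sj}/j$ is at most $1/2$ at both $j_0$ and $J$. When $j_0=1$, this follows from $e^s\le(1+9/\rho)^{1/2}$. The other cases follow from the last display.

A load satisfies $\Pr(\xi\ge j)\le(e\rho/j)^j$, so $e^{sj^2}\Pr(\xi\ge j)\le\chi(j)^j\le2^{-j}$ for $j_0<j\le J$. Hence

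$$\mathbb Ee^{s(\xi\wedge J)^2}\le e^{sj_0^2}+1\le2e^{s+400^2s\rho^2}.\tag{12}$$

We claim that, with $K$ independent of $\kappa$,

$$\log\mathbb Ee^{s\binom{\xi\wedge J}2}\le K\rho^2(e^\lambda-1).$$

If $s\rho^2>1$, then $\rho>1$ and (12) gives the claim.

Otherwise use $e^{sy}-1\le y(e^s-1)e^{sy}$ for integers $y\ge0$. For nonnegative $F$ we also have $\mathbb E[\binom\xi2F(\xi)]\le\frac{\rho^2}2\mathbb EF(\xi'+2)$, where $\xi'\sim\mathrm{Bin}(\alpha-2,1/T)$. Since $\binom{(\xi'+2)\wedge J}2\le4+(\xi'\wedge J)^2$, inequality (12) gives

$$\mathbb Ee^{s\binom{\xi\wedge J}2}-1\le K\rho^2(e^s-1)e^{5s}\le K\rho^2(e^\lambda-1).$$

Multinomial loads are negatively associated [20], so the expectation of a product of increasing nonnegative functions of distinct loads is at most the product of the expectations. As $ET\rho^2=\mu$,

$$\Pr(U_\alpha>x)\le\exp\big(K\mu(e^\lambda-1)-sx\big)\le e^{(81K-\sqrt\kappa)L}\le e^{-8L}$$

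for large $\kappa$.

### B. Lower bound

Let $v$ satisfy (3). We first show $v\gtrsim1/\lambda$, in three cases.

*Case $\mu\ge L$.* The collision indicators are pairwise independent, so $\operatorname{Var}U_\alpha\le\mathbb EU_\alpha$. Also $\mathbb EU_\alpha\ge15\mu/32$. The Paley–Zygmund inequality gives $\Pr(U_\alpha>\mathbb EU_\alpha/2)\ge1/12>e^{-8L}$. Thus $v\ge\mu/(5L)\ge1/(10\lambda)$.

*Case $\mu<L$ and $\lambda\le L$.* Here $\lambda>4$. Put $r=\lceil L/\lambda\rceil$, so that $r\le2L/\lambda\le\min\{L/2,\alpha/4\}$. Until $r$ balls have landed in occupied bins, each of the last $\lfloor\alpha/2\rfloor$ balls of an epoch finds at least $\alpha/4$ bins occupied. Therefore

$$\Pr(U_\alpha\ge r)\ge\Pr\big(\mathrm{Bin}(E\lfloor\alpha/2\rfloor,\rho/4)\ge r\big).$$

This binomial has success probability below $1/2$ and mean $\mu'\in[\mu/9,\mu/8]$. Its mass at $r$ is at least

$$(\mu'/r)^re^{-2\mu'}\ge e^{-r\lambda-L/4}\ge e^{-3L}.$$

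Thus $vL\ge r$ and $v\ge1/\lambda$.

*Case $\mu<L$ and $\lambda>L$.* Now $E<T$ and $2T/E\le2e^\lambda L/\varepsilon^2<e^{3\lambda}$. Hence $\Pr(U_2\ge1)\ge E/(2T)>e^{-3\lambda}$. The second inequality in (3), at $x=3\lambda$, gives $v\ge1/(3\lambda)$.

It remains to show $v\gtrsim L/w^2$. If $w>L$, this follows from $L/w^2\le1/\lambda$. Otherwise put $j=\lceil L/w\rceil+1\le3L/w$. Choose $j$ disjoint groups of balls in the first epoch, each of size at least $1/\varepsilon$.

Each group reaches the first bin with probability at least $\frac12\min\{1,1/(\varepsilon T)\}\ge e^{-2w}$. All groups do so with probability at least $e^{-6L}$, and then $U_\alpha\ge\binom j2\ge L^2/(2w^2)$. Thus $v\ge L/(2w^2)$. ∎
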